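\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\remark}{\noindent{\it Remark. }}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\caI}{\mathcal{I}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caM}{\mathcal{M}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}

\begin{document}

\title[Large deviations for the DMPK process]{Large deviations of the conductance for the DMPK equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Dorokhov--Mello--Pereyra--Kumar (DMPK) equation describes the transmission eigenvalues of a disordered wire with $N$ channels and length $s$. For every $\beta\geq1$ and throughout the metallic regime $1\ll s\ll N$, we prove a large deviation principle for these eigenvalues with an explicit rate function. Its speed is $\beta G^2$, where $G\sim N/s$ is the Ohmic conductance. For the conductance $g$, the rate function of $g/G$ equals the Gaussian one of universal conductance fluctuations precisely on $[1-\pi^4/240,\,1+\pi^4/60]$, and has a third-order transition at each endpoint. We also show that the far tails are cubic in $g$ and in $\log g$. For ideal contacts and sufficiently many channels, this last result holds at all lengths.
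\end{abstract}

\maketitle

\section{Introduction}

Since the work of Dyson \cite{dyson}, the eigenvalues of a Gaussian random matrix have been viewed as charges with logarithmic repulsion. This picture makes rare events computable: an atypical eigenvalue density has a probability that decays exponentially in its excess energy \cite{bg}. Vivo, Majumdar and Bohigas \cite{vmb} used it to find the conductance distribution of a chaotic cavity far from its mean. They found a Gaussian central part, bounded by two third-order phase transitions.

We consider the same question for a disordered wire. Its transmission eigenvalues $T_1,\dots,T_N\in(0,1]$ evolve with the length $s$ according to the DMPK equation \cite{dorokhov,mpk},
\begin{equation}
\label{dmpk}
\begin{split}
\dd T_k={}&\bigg[-T_k+\frac{2T_k}{\beta N+2-\beta}\bigg(1-T_k+\frac\beta2\sum_{j\neq k}\frac{T_k+T_j-2T_kT_j}{T_k-T_j}\bigg)\bigg]\dd s\\
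&+2T_k\sqrt{\frac{1-T_k}{\beta N+2-\beta}}\,\dd B_k .
\end{split}
\end{equation}
We fix $\beta\geq1$, which includes the physical values $1,2,4$. Ideal contacts correspond to $T_k(0)=1$ for all $k$, which we call the \emph{ideal start}. Butz \cite{butz} proved that (\ref{dmpk}) has a unique strong solution from the ideal start, and that solutions driven by the same noise keep their order. The conductance and its Ohmic value are
\[
g=\sum_{k=1}^NT_k,\qquad G=\frac{\beta N+2-\beta}{\beta s}.
\]

In the metallic regime $1\ll s\ll N$, the theory predicts that $g/G$ is close to $1$ and that $g$ has the universal variance $2/(15\beta)$, see \cite{beenakker}. Bachmann, Butz and De Roeck \cite{bbd} proved Ohm's law when $N\to\infty$ before $s\to\infty$. For $\beta=2$, Wang and Wolfs \cite{ww} recently established the mean and the variance in the whole metallic regime, and they also obtained local statistics. These results describe typical samples. We determine the probability that $g$ differs from $G$ by a constant factor, and the transmission spectrum of such a sample.

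By a \emph{metallic limit} we mean any sequence of $N$, $s$ and deterministic initial values along which
\[
G\to\infty,\qquad g(0)/G\to\infty .
\]
For the ideal start this says that $s\to\infty$ and $s/N\to0$, at arbitrary rates. Write
\[
T_k=w(x_k),\qquad w(x)=\cosh^{-2}x,\qquad \mu=\frac1G\sum_{k=1}^N\delta_{x_k},
\]
with $x_k\geq0$. Let $\caM$ be the space of positive measures $\rho$ on $[0,\infty)$ with $\int w\,\dd\rho<\infty$. It carries the topology of weak convergence of $w\rho$, which is given by the metric
\[
\dist(\rho,\rho')=\sup\Big\{\int\varphi w\,\dd(\rho-\rho'):\ |\varphi|\leq1,\ |\varphi'|\leq1\Big\}.
\]
Functions and measures on $[0,\infty)$ are extended evenly when convenient. With the cosine transform $\hat f(k)=\int_0^\infty f(x)\cos kx\,\dd x$, put
\[
Q(f)=\frac{2}{\pi^2}\int_0^\infty k(1-e^{-\pi k})\hat f(k)^2\,\dd k,\qquad
\|\sigma\|^2=\sup_{f}\frac{(\int_{[0,\infty)} f\,\dd\sigma)^2}{Q(f)},
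\]
the supremum being over even nonzero $f\in C_c^\infty(\bbR)$. By Hilbert space duality,
\begin{equation}
\label{norm}
\|\sigma\|^2=2\int_0^\infty\frac{\hat\sigma(k)^2}{k(1-e^{-\pi k})}\,\dd k ,
\end{equation}
where $\hat\sigma$ is understood in the sense of distributions and is a function whenever $\|\sigma\|<\infty$.

\begin{thm}
\label{thmldp}
In every metallic limit, $\mu$ satisfies the large deviation principle on $\caM$ with speed $\beta G^2$ and good rate function
\[
\caI(\rho)=\tfrac12\|\rho-\dd x\|^2 .
\]
\end{thm}

The rate function is quadratic, but it is defined on positive measures only. This constraint shapes the rate function of the conductance,
\begin{equation}
\label{defI}
I(\gamma)=\min\Big\{\caI(\rho):\ \rho\in\caM,\ \int w\,\dd\rho=\gamma\Big\},\qquad\gamma>0 .
\end{equation}

\begin{thm}
\label{thmcond}
The function $I$ is finite and strictly convex. In every metallic limit,
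\[
\frac{\log\bbP(g\geq\gamma G)}{\beta G^2}\to-I(\gamma)\quad(\gamma\geq1),\qquad
\frac{\log\bbP(g\leq\gamma G)}{\beta G^2}\to-I(\gamma)\quad(0<\gamma\leq1).
\]
Conditioned on either event, $\mu$ converges in probability to the unique minimizer in (\ref{defI}). Let
\[
\gamma_-=1-\frac{\pi^4}{240}=0.594\ldots,\qquad\gamma_+=1+\frac{\pi^4}{60}=2.623\ldots
\]
\begin{itemize}
\item[(i)] $I(\gamma)\geq\frac{15}4(\gamma-1)^2$, with equality if and only if $\gamma_-\leq\gamma\leq\gamma_+$. In that case the minimizer has the density
\begin{equation}
\label{rhogamma}
\rho_\gamma(x)=1+\frac{240}{\pi^4}(\gamma-1)\frac{1-3u^2}{(1+u^2)^3},\qquad u=\frac{2x}\pi .
\end{equation}
\item[(ii)] As $\gamma\nearrow\gamma_-$, respectively $\gamma\searrow\gamma_+$,
\[
I(\gamma)-\tfrac{15}4(\gamma-1)^2\sim c_\pm|\gamma-\gamma_\pm|^3,\qquad c_-=\frac{48000}{\pi^8},\quad c_+=\frac{3000}{\pi^8}.
\]
\item[(iii)] $I(\gamma)\sim\gamma^3/6$ as $\gamma\to\infty$, and $I(\gamma)\sim|\log\gamma|^3/48$ as $\gamma\to0$.
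\end{itemize}
\end{thm}

Thus the Gaussian law with variance $2/(15\beta)$ remains correct, to leading exponential order, over a number of standard deviations proportional to $G$. It fails at two thresholds that do not depend on $\beta$. At $\gamma_-$ the optimal density vanishes at $T=1$, that is, at the open channels. At $\gamma_+$ it vanishes at $T=\cosh^{-2}(\pi/2)\approx0.159$.

The cubic laws in (iii) extend to the crossover and localized regimes. In the next theorem $G$ may be large, bounded or small.

\begin{thm}
\label{thmtails}
Take the ideal start and any sequence of $N,s,a$ with $a\to\infty$, $aG\to\infty$ and $N\geq2aG$. Then
\[
\log\bbP(g\geq aG)\sim\log\bbP(g\leq e^{-2a}G)\sim-\frac\beta6G^2a^3 .
\]
\end{thm}

In particular, neither far tail of a thick wire is log-normal.

Several ingredients are known from physics. The form $Q/\beta$ is the variance of linear statistics found by Beenakker and Rejaei \cite{br} and by Chalker and Mac\^edo \cite{cm}. The corresponding Coulomb gas was derived as an approximation to the DMPK distribution in \cite{br} for $\beta=2$, and by Caselle \cite{caselle} for $\beta=1,4$. Muttalib and W\"olfle \cite{mw} studied the conductance distribution through an approximate saddle point of this gas. That a density touching zero causes a third-order transition is familiar from \cite{gw}. We are not aware of an earlier large deviation principle in the metallic regime, or of an earlier determination of $\gamma_\pm$.

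The main difficulty is that only about $G$ of the $N$ channels conduct. Once $s\gg\sqrt N$, even an error $e^{O(N)}$ in the joint density is too large for probabilities of order $e^{-G^2}$. We therefore use the strong solution. An order-preserving coupling of the kind introduced for (\ref{dmpk}) in \cite{butz} replaces the wire by one with $O(G)$ channels, and we show in subsection \ref{secremove} that the replacement fails only with superexponentially small probability. The smaller wire is treated as a Coulomb gas in subsection \ref{secgas}. The three theorems are then proved in subsections \ref{secldp}--\ref{sectails}.

\section{Rare events for the process of transmission eigenvalues}

\subsection{Comparison and concentration}

We order the variables as $x_1\leq\dots\leq x_N$ and divide lengths by $\beta N+2-\beta$. The running length is called $r$, and the end of the wire is at
\[
t=\frac{s}{\beta N+2-\beta}=\frac1{\beta G}.
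\]
Let $\alpha$ run over the vectors $2e_k$, with weight $m_\alpha=1/2$, and $e_j\pm e_k$ for $k<j$, with weight $m_\alpha=\beta/2$. It\^o's formula turns (\ref{dmpk}) into
\begin{equation}
\label{sde}
\dd x=\dd W+\sum_\alpha m_\alpha\coth(\alpha\cdot x)\,\alpha\,\dd r ,
\end{equation}
with $W$ a standard Brownian motion. From every point of the closed chamber this equation has a unique strong solution, which is also unique in law, and $0<x_1<\dots<x_N$ for all $r>0$. See \cite{butz} for interior points and the ideal start, and \cite{schapira} for general initial values. Constants $c,C>0$ may depend on $\beta$ and on the parameters shown as subscripts.

Part (a) of the following lemma is a version of \cite[Lemma 3]{butz} and \cite[Lemma 4.3.6]{agz} for different channel numbers. Part (b) is a standard consequence of the monotonicity of the drift, a property exploited in \cite{cl}.

\begin{lma}
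\label{lmacomp}
(a) Let $x$ solve (\ref{sde}) with $N$ channels and $x(0)=0$. Let $y$ be a solution with $n\leq N$ channels, driven by $W_1,\dots,W_n$. Then $x_k(r)\leq y_k(r)$ for all $k\leq n$ and $r\geq0$.

(b) Let $x(0)$ be deterministic, and let $\Phi$ be a functional of the path which is $L$-Lipschitz for the norm $\sup_{r'\leq r}|x(r')|$. Then
\[
\bbP(|\Phi-\E\Phi|\geq u)\leq2e^{-u^2/(2L^2r)},\qquad\Var\,\Phi\leq L^2r .
\]
Moreover $\Var\,\varphi(x(r))\leq r\,\E|\nabla\varphi(x(r))|^2$ for smooth $\varphi$ with bounded gradient.
\end{lma}

\begin{proof}
(a) The differences $x_k-y_k$ are differentiable for $r>0$. Put $z_k=(x_k-y_k)_+$ and consider the derivative of $\frac12\sum_{k\leq n}z_k^2$. The particle $j$ adds $\frac\beta2K(x_k,x_j)$ to the drift of $x_k$, where $K(p,q)=\coth(p-q)+\coth(p+q)$. This is negative for $j>n$. The terms $z_k(\coth2x_k-\coth2y_k)$ are also nonpositive.

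Now take a pair $j,k\leq n$. If $z_j,z_k>0$, its contribution is nonpositive because $\coth$ decreases on $(0,\infty)$. If $z_k>0=z_j$, it is nonpositive because $\partial_pK<0\leq\partial_qK$ along the segment between the two configurations. So $\sum z_k^2$ is nonincreasing, and it vanishes at $r=0$.

(b) The drift in (\ref{sde}) is the gradient of a concave function. Replacing $W$ by $W+\int h$ therefore changes the solution on $[0,r]$ by at most $\int_0^r|h|\leq\sqrt r\|h\|_{L^2}$. The claims follow from the Gaussian concentration and Poincar\'e inequalities on Wiener space \cite{bogachev}.
\end{proof}

For a smooth function $f$, put $\lambda=\cosh2x$ and $\Psi(\lambda)=f'(x)\sinh2x$. Since $K(x_k,x_j)=2\sinh2x_k/(\lambda_k-\lambda_j)$, we have
\begin{equation}
\label{linstat}
\dd\sum_kf(x_k)=\sum_kf'(x_k)\dd W_k+\bigg(\sum_k\Psi'(\lambda_k)+\beta\sum_{k<j}\frac{\Psi(\lambda_k)-\Psi(\lambda_j)}{\lambda_k-\lambda_j}\bigg)\dd r .
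\end{equation}
We apply this to $g$ and to
\[
F_\eps=\sum_ke^{-\eps x_k},\qquad0<\eps\leq2 .
\]
For $F_\eps$, the function
\begin{equation}
\label{psi}
\psi(\lambda)=-\Psi'(\lambda)=\eps e^{-\eps x}(\coth2x-\eps/2)
\end{equation}
is positive and decreasing. In particular, $F_\eps$ has a negative drift.

\begin{lma}
\label{lmamean}
For deterministic initial values and $\eps\leq1$,
\begin{equation}
\label{meanF}
\E F_\eps(r)\leq\frac4{\eps r}.
\end{equation}
For $r\leq1/\beta$, uniformly in $N$ and in the initial values,
\begin{equation}
\label{meang}
\E g(r)=\frac{e^{O(r)}}{\beta r+1/g(0)} .
\end{equation}
\end{lma}

\begin{proof}
For $k<j$, the difference quotient in (\ref{linstat}) is at most $-\psi(\lambda_j)\leq-\frac\eps2e^{-\eps x_j}$. Hence the drift of $F_\eps$ is at most $-\frac\eps2\sum_jje^{-\eps x_j}\leq-\frac\eps4F_\eps^2$. Jensen's inequality gives (\ref{meanF}).

For $f=w$ we have $\Psi=8/(1+\lambda)-4$, so $g$ has the drift $-\beta g^2+(\beta-2)\sum T_k^2$. Also $|\nabla g|^2=4\sum T_k^2(1-T_k)\leq g$, so $\Var\,g\leq r\E g$. Thus $u=1/\E g$ satisfies $|u'-\beta|\leq(\beta+1)u$, which gives (\ref{meang}).
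\end{proof}

\subsection{Removing the closed channels}
\label{secremove}

Superscripts will indicate the solution from which $\mu$, $g$ or $F_\eps$ is formed. The measure $\mu$ is evaluated at $r=t$.

\begin{thm}
\label{thmremove}
For all $\delta,M>0$ there are $\ell_0,G_0$ with the following property. If $x,y$ are as in Lemma \ref{lmacomp}(a), $y(0)$ is deterministic, $G\geq G_0$ and $g^y(0)\geq\ell_0G$, then
\[
\bbP\big(\dist(\mu^x,\mu^y)>\delta\big)\leq8e^{-MG^2}.
\]
\end{thm}

\begin{proof}
Set $y_k=\infty$ for $k>n$. For $\eps\leq1$, to be chosen small, let
\[
\Delta_k=e^{-\eps x_k}-e^{-\eps y_k}\in[0,1],\qquad V=\sum_k\Delta_k=F_\eps^x-F_\eps^y .
\]
The test functions in the definition of $\dist$ satisfy $|(\varphi w)'|\leq3w\leq12e^{-\eps x}$. Therefore
\begin{equation}
\label{distV}
\dist(\mu^x,\mu^y)\leq\frac{12V(t)}{\eps G}.
\end{equation}
The martingale part of $V$ has bracket $\eps^2\sum\Delta_k^2\,\dd r\leq\eps^2V\dd r$. The factor $\eps^2$ outweighs the loss of $\eps$ in (\ref{distV}), and this will produce the arbitrary constant $M$.

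\emph{Step 1: the drift of $V$ is at most $-c_\eps g^yV$.} Let $H(p,q)$ be the average of $\psi$ between $\lambda=\cosh2p$ and $\lambda'=\cosh2q$, with $H=0$ if an argument is infinite. It is symmetric and decreasing in both arguments. From (\ref{psi}),
\[
-\psi'(\lambda)=\frac{\eps e^{-\eps p}}{2\sinh2p}\Big(\eps\Big(\coth2p-\frac\eps2\Big)+\frac2{\sinh^22p}\Big)\geq c_\eps\chi(\lambda),\qquad
\chi(\lambda)=\frac{\lambda^{2-\eps/2}}{(\lambda^2-1)^{3/2}} .
\]
The function $\chi$ decreases, and $\chi(2\lambda-1)\geq\chi(\lambda)/8$. In
\[
-\partial_pH(p,q)=2\sqrt{\lambda^2-1}\int_0^1(1-u)\,\big|\psi'\big(\lambda+u(\lambda'-\lambda)\big)\big|\,\dd u
\]
we keep only $u\leq(\lambda-1)/(2\lambda\lambda')$. There the argument of $\psi'$ is at most $2\lambda-1$, so
\[
-\partial_pH(p,q)\geq c_\eps\frac{\lambda^{1-\eps/2}}{(\lambda+1)\lambda'}\geq c'_\eps e^{-\eps p}w(q).
\]
Consequently, for all $j,k$,
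\[
H(x_k,x_j)-H(y_k,y_j)\geq H(x_k,y_j)-H(y_k,y_j)\geq c_\eps\Delta_kw(y_j).
\]
Summing in (\ref{linstat}) proves the claim.

\emph{Step 2: a pathwise bound.} Let $\tau\in(0,1/2)$. On subintervals of $[\tau t,t]$ where $V>0$, It\^o's formula gives
\begin{equation}
\label{sqrtV}
\dd\sqrt V\leq-\tfrac12c_\eps g^y\sqrt V\,\dd r+\dd Z .
\end{equation}
Here $\dd Z=-1(V>0)\,\eps(4V)^{-1/2}\sum\Delta_k\dd W_k$ and $Z(\tau t)=0$, so $\langle Z\rangle\leq\eps^2t/4$. Put $\kappa=\sqrt{\delta\eps G/48}$ and $Y=\int_{\tau t}^tg^y\dd r$. Suppose that
\begin{equation}
\label{events}
\sup_{[\tau t,t]}|Z|\leq\kappa/2,\qquad V(\tau t)\leq K_1G,\qquad Y\geq K_2 .
\end{equation}
If $\sqrt V>\kappa$ on all of $[\tau t,t]$, then (\ref{sqrtV}) gives $\sqrt{V(t)}\leq\sqrt{K_1G}-\frac12c_\eps\kappa K_2+\kappa$. This is negative for a sufficiently large $K_2=K_2(K_1,\delta,\eps)$. With that choice, $\sqrt V\leq\kappa$ at some point of the interval. Applying (\ref{sqrtV}) from the last such point gives $\sqrt{V(t)}\leq2\kappa$. By (\ref{distV}), $\dist(\mu^x,\mu^y)\leq\delta$.

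\emph{Step 3: choice of the parameters.} The first condition in (\ref{events}) fails with probability at most
\[
2\exp\Big(-\frac{\kappa^2}{2\eps^2t}\Big)=2\exp\Big(-\frac{\beta\delta G^2}{96\eps}\Big).
\]
We fix $\eps$ so that this is at most $2e^{-MG^2}$.

The function $\sqrt{F_\eps}$ is $1$-Lipschitz. Outside an event of probability $4e^{-MG^2}$, both $\sqrt{F^x_\eps(\tau t)}$ and $\sqrt{F^y_\eps(\tau t)}$ are therefore within $G\sqrt{2M\tau t}$ of their means. The means are at most $\sqrt{4/(\eps\tau t)}$ and the variances at most $\tau t$. Squaring gives
\[
V(\tau t)\leq\E V(\tau t)+C_{M,\eps}G,
\]
with a constant that does not depend on $\tau$. We fix $K_1=C_{M,\eps}+1$, and then $K_2$.

The functional $\sqrt Y$ is $\sqrt t$-Lipschitz. It has variance at most $t^2$, and it is within $\sqrt{2M}$ of its mean outside an event of probability $2e^{-MG^2}$. If $\ell_0\geq1/\tau$, then $\E Y\geq c\log(1/(2\tau))$ by (\ref{meang}). We fix $\tau$ so small that $Y\geq K_2$ outside this event.

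It remains to arrange $\E V(\tau t)\leq G$. For every $\eta>0$ there is $C_{\eta,\eps}$ such that
\[
e^{-\eps p}-e^{-\eps q}\leq C_{\eta,\eps}(w(p)-w(q))+\eta e^{-\eps p/2}\qquad(0\leq p\leq q\leq\infty).
\]
For large $p$ this is trivial. For bounded $p$ it holds because $e^{-\eps x}$ is a uniformly continuous function of $w(x)\in[0,1]$. Lemma \ref{lmamean} now yields
\[
\E V(\tau t)\leq C_{\eta,\eps}\Big(\frac G{\ell_0\tau^2}+C\Big)+\frac{8\beta\eta G}{\eps\tau}.
\]
Choose $\eta$ small, and then $\ell_0$ and $G_0$ large.
\end{proof}

\subsection{The Coulomb gas of the remaining channels}
\label{secgas}

In this subsection $y$ is the solution with $n$ channels and $y(0)=0$. Let
\[
v=\sum_\alpha m_\alpha\alpha,\qquad v_k=1+\beta(k-1),\qquad L(u)=\log\frac{\sinh u}u\in[0,|u|].
\]
Denote by $\bbP_0$ the probability measure on the chamber with density proportional to
\begin{equation}
\label{laguerre}
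e^{-|y|^2/(2t)}\prod_ky_k\prod_{k<j}|y_k^2-y_j^2|^\beta .
\end{equation}
By homogeneity, $|y|^2/t$ has under $\bbP_0$ the $\chi^2$ law with $2n+\beta n(n-1)$ degrees of freedom. The next lemma supplies an error bound for the approximation of \cite{br,caselle}.

\begin{lma}
\label{lmadensity}
For all $n$ and $t$, the density of $y(t)$ with respect to $\bbP_0$ is
\[
\exp\Big(\sum_\alpha m_\alpha L(\alpha\cdot y)-\tfrac12|v|^2t+O(n^2t)\Big),
\]
uniformly in $y$.
\end{lma}

\begin{proof}
Replacing $\coth u$ by $1/u$ in (\ref{sde}) gives the radial Dunkl process. Started from $0$, it has the law $\bbP_0$ at time $t$ \cite{rv}. Put $J=\prod\sinh(\alpha\cdot y)^{m_\alpha}$ and $J_0=\prod(\alpha\cdot y)^{m_\alpha}$. The two drifts differ by the bounded smooth field $\nabla\log(J/J_0)$. By Girsanov's theorem, uniqueness in law and It\^o's formula, the density on path space is
\[
\frac J{J_0}(y(t))\exp\Big(-\frac12\int_0^t\Big(\frac{\Delta J}J-\frac{\Delta J_0}{J_0}\Big)(y(r))\,\dd r\Big).
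\]
The Calogero--Sutherland identities \cite{op} state that
\[
\frac{\Delta J}J=|v|^2+\sum_\alpha\frac{m_\alpha(m_\alpha-1)|\alpha|^2}{\sinh^2(\alpha\cdot y)},\qquad
\frac{\Delta J_0}{J_0}=\sum_\alpha\frac{m_\alpha(m_\alpha-1)|\alpha|^2}{(\alpha\cdot y)^2}.
\]
There are $n^2$ vectors $\alpha$, and $u^{-2}-\sinh^{-2}u$ is bounded.
\end{proof}

\begin{lma}
\label{lmagas}
Fix $\ell>0$, and let $n=\lceil\ell G\rceil$ and $G\to\infty$. Then $\mu^y$ satisfies the large deviation principle on $\caM$ with speed $\beta G^2$. Its good rate function $\caI_\ell$ has a unique zero $\mu_\ell$, and
\begin{equation}
\label{Iell}
\caI_\ell(\rho)\geq\tfrac12\|\rho-\mu_\ell\|^2 .
\end{equation}
Equality holds for $\rho=\mu_\ell+\sigma\geq0$ if $\sigma$ has a continuous, compactly supported density with integral zero, and $\mu_\ell-u\sigma\geq0$ for some $u>0$.
\end{lma}

\begin{proof}
Under $\bbP_0$ the $y_k^2$ form a Laguerre ensemble. By \cite[Section 5.5]{hp}, $\mu^y$ then satisfies the large deviation principle in the weak topology, with speed $\beta G^2$. The good rate function is $\caE_0-\min\caE_0$ on measures of mass $\ell$, where
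\[
\caE_0(\rho)=\frac12\int p^2\rho(\dd p)-\frac12\iint\log|p^2-q^2|\,\rho(\dd p)\rho(\dd q).
\]
The variable $\beta G^2\int p^2\dd\mu^y$ is $\chi^2$ with $O(G^2)$ degrees of freedom. Hence the principle still holds if convergence of first moments is added to the topology, and $\E_0\exp(KG^2\int p\,\dd\mu^y)=e^{O(G^2)}$ for every $K$.

Up to a constant and an error $O(G+G\int p\,\dd\mu^y)$, the exponent in Lemma \ref{lmadensity} equals $\beta G^2\caE_1(\mu^y)$, with
\[
\caE_1(\rho)=\frac14\iint\big(L(p-q)+L(p+q)\big)\rho(\dd p)\rho(\dd q).
\]
This functional is continuous in the stronger topology and bounded by a multiple of the first moment. Varadhan's lemma \cite[Theorem 4.3.1]{dz} gives the large deviation principle under $\bbP$, with $\caI_\ell=\caE-\min\caE$ and $\caE=\caE_0-\caE_1$. It passes to the weaker topology of $\caM$, with $\caI_\ell=\infty$ on measures whose mass is not $\ell$.

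Let $\sigma$ be the difference of two measures of mass $\ell$ and finite energy. The Fourier representation of the logarithmic energy, together with
\[
L(u)=\sum_{j\geq1}\log\Big(1+\frac{u^2}{\pi^2j^2}\Big)=2\int_0^\infty\frac{1-\cos ku}{k(e^{\pi k}-1)}\,\dd k,
\]
shows that the quadratic part of $\caE$, evaluated at $\sigma$, is $\frac12\|\sigma\|^2$ as given by (\ref{norm}). For a minimizer $\mu_\ell$ and $\sigma=\rho-\mu_\ell$, we thus have $\caI_\ell(\mu_\ell+u\sigma)=Du+\frac12u^2\|\sigma\|^2$ with some $D$. Minimality gives $D\geq0$, and it gives $D=0$ if small negative $u$ are allowed. This proves the remaining claims.
\end{proof}

We identify $\mu_\ell$ by the hydrodynamic equation of Beenakker, Rejaei and Melsen \cite{brm}.

\begin{lma}
\label{lmaflat}
For every $R$ and all large $\ell$, the measure $\mu_\ell$ has a density on $[0,R]$, which tends uniformly to $1$ as $\ell\to\infty$. Moreover $\dist(\mu_\ell,\dd x)\to0$.
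\end{lma}

\begin{proof}
For $0<\operatorname{Im}z<\pi$ and $\tau\in[0,1]$ consider
\[
U^G_\tau(z)=\frac1G\sum_k\frac{\sinh2z}{\cosh2z-\cosh2y_k(\tau t)} .
\]
In (\ref{linstat}) we now have $\Psi(\lambda)=2(\lambda^2-1)\sinh2z/(\cosh2z-\lambda)^2$. Expanding its difference quotient shows that the drift of $U^G$ in the time $\tau$ is $-U^G\partial_zU^G+O(1/G)$. The bracket is $O(G^{-2})$. These bounds are locally uniform in $z$, and $U^G$ is locally bounded. So the family is tight, and every limit is analytic in $z$ and satisfies
\[
\partial_\tau U+U\partial_zU=0,\qquad U_0(z)=\ell\coth z,\qquad U_\tau(i\pi/2)=0 .
\]
The Taylor coefficients at $i\pi/2$ obey a triangular system of ordinary differential equations, so the solution is unique. Near $i\pi/2$ it is given by
\begin{equation}
\label{implicit}
z-i\pi/2=\tau U+\operatorname{artanh}(U/\ell).
\end{equation}
By Lemma \ref{lmagas}, $\mu^y\to\mu_\ell$ in probability. Hence
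\[
U_1(z)=\frac12\int\big(\coth(z-p)+\coth(z+p)\big)\mu_\ell(\dd p).
\]
For $\tau=1$ and $\ell\to\infty$, the right side of (\ref{implicit}) tends to the identity uniformly on compact sets. So $U_1$ extends analytically to any fixed disc about $i\pi/2$ when $\ell$ is large, and it converges there to $z-i\pi/2$. By Stieltjes inversion, $\mu_\ell$ has on $[0,R]$ the density $-\frac2\pi\operatorname{Im}U_1$, which tends to $1$. Finally,
\[
\int w\,\dd\mu_\ell=U_1'(i\pi/2)=\frac\ell{\ell+1}\to1=\int_0^\infty w\,\dd x,
\]
so no mass of $w\mu_\ell$ escapes to infinity.
\end{proof}

\subsection{The large deviation principle}
\label{secldp}

\begin{proof}[Proof of Theorem \ref{thmldp}]
The sets $\{\rho:\int e^{-x}\dd\rho\leq K\}$ are compact in $\caM$. By (\ref{meanF}) and the concentration of $\sqrt{F_1}$,
\[
\bbP(F_1(t)>KG)\leq2\exp\big(-\tfrac12\beta G^2(\sqrt K-2\sqrt\beta)^2\big)\qquad(K\geq4\beta).
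\]
So $\mu$ is exponentially tight.

Fix an integer $\ell$. Eventually $N\geq g(0)\geq\lceil\ell G\rceil$. We apply Theorem \ref{thmremove} twice, with the same $x$. First $y$ is the given solution, and then it is the solution of Lemma \ref{lmagas}. This shows that the measures of Lemma \ref{lmagas} are exponentially good approximations of $\mu$ as $\ell\to\infty$. By \cite[Theorem 4.2.16]{dz} and exponential tightness, $\mu$ satisfies the large deviation principle with the good rate function
\[
\tilde\caI(\rho)=\sup_{\delta>0}\ \liminf_{\ell\to\infty}\ \inf_{\dist(\rho',\rho)<\delta}\caI_\ell(\rho').
\]

For even $f\in C^\infty_c(\bbR)$, (\ref{Iell}) gives $\caI_\ell(\rho')\geq\int f\,\dd(\rho'-\mu_\ell)-\frac12Q(f)$. Passing to the limit with Lemma \ref{lmaflat} and optimizing over $f$ gives $\tilde\caI\geq\caI$.

Call $\rho=(1+\sigma)\dd x$ \emph{regular} if $\sigma$ is continuous and compactly supported, $\int\sigma=0$ and $\inf\sigma>-1$. For regular $\rho$ and large $\ell$, Lemmas \ref{lmagas} and \ref{lmaflat} give $\caI_\ell(\mu_\ell+\sigma)=\caI(\rho)$, while $\mu_\ell+\sigma\to\rho$. Hence $\tilde\caI(\rho)\leq\caI(\rho)$.

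Since $\tilde\caI$ is lower semicontinuous, it remains to approximate any $\rho$ with $\caI(\rho)<\infty$ by regular measures, both in $\dist$ and in $\|\cdot\|$. First convolve its even extension with an even, smooth, compactly supported approximate identity. Then take a convex combination with $\dd x$, giving $\dd x$ a small weight. The result is $(1+\sigma)\dd x$ with $\inf\sigma>-1$. By (\ref{norm}), the odd function $S(x)=\int_0^x\sigma$ lies in $H^2(\bbR)$. Let $\varphi$ be an even smooth cutoff that equals $1$ near $0$. As $R\to\infty$, the function $(\varphi(\cdot/R)S)'$ tends to $\sigma$ uniformly. It also converges in $\|\cdot\|$, because $\|S'\|\leq C\|S\|_{H^1}$ for all odd $S$. For large $R$ it defines a regular measure.
\end{proof}

\subsection{The rate function of the conductance}

Let $A$ and $A_0$ be the Fourier multipliers with symbols $|k|(1-e^{-\pi|k|})/\pi$ and $|k|/\pi$. Then $Q(f)=\int_0^\infty fAf=\|Af\|^2$. The scalar product of $\sigma$ and $Af$ associated with $\|\cdot\|$ is $\int f\,\dd\sigma$. Since $Q(f)\leq\int_0^\infty f'^2$, approximation extends this to $f=w$ and to $f\in C^1_c$ for the measures used below.

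\begin{proof}[Proof of Theorem \ref{thmcond}]
The map $\rho\mapsto\int w\,\dd\rho$ is continuous and linear, and it sends $\mu$ to $g/G$. On regular measures it takes all positive values. The rate function $\caI$ is good, and strictly convex where finite. So the minimizer in (\ref{defI}) is unique, and $I$ is finite, strictly convex and continuous, with $I(1)=0$. The two limits and the conditional convergence now follow from Theorem \ref{thmldp}.

(i) From $\hat w(k)=(\pi k/2)/\sinh(\pi k/2)$ we obtain
\[
Q(w)=2\int_0^\infty\frac{k^3\,\dd k}{e^{\pi k}-1}=\frac2{15},\qquad
Aw(x)=\frac2\pi\int_0^\infty k^2e^{-\pi k/2}\cos kx\,\dd k=\frac{32}{\pi^4}\frac{1-3u^2}{(1+u^2)^3}.
\]
For every $\gamma$, the function in (\ref{rhogamma}) is thus $\rho_\gamma=1+\frac{15}2(\gamma-1)Aw$, and $\int w\rho_\gamma=\gamma$. If $\rho$ is admissible in (\ref{defI}), then $\rho-\rho_\gamma$ is orthogonal to $Aw$. Therefore
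\begin{equation}
\label{pythagoras}
\caI(\rho)=\tfrac{15}4(\gamma-1)^2+\tfrac12\|\rho-\rho_\gamma\|^2 .
\end{equation}
As the minimum is attained, equality holds in (i) exactly when $\rho_\gamma\geq0$. The function $(1-3u^2)/(1+u^2)^3$ has its maximum $1$ at $u=0$ and its minimum $-1/4$ at $u=1$. So $\rho_\gamma\geq0$ is equivalent to $\gamma_-\leq\gamma\leq\gamma_+$.

(ii) At the lower and the upper endpoint, respectively, put
\[
(x_0,b,\xi)=\Big(0,\ \frac{24}{\pi^2},\ \frac{240}{\pi^4}(\gamma_--\gamma)\Big),\qquad
(x_0,b,\xi)=\Big(\frac\pi2,\ \frac{12}{\pi^2},\ \frac{60}{\pi^4}(\gamma-\gamma_+)\Big).
\]
Then
\begin{equation}
\label{taylor}
\rho_\gamma=-\xi+(1+\xi)\rho_{\gamma_\pm},\qquad\rho_{\gamma_\pm}(x_0+y)=by^2+O(|y|^3).
\end{equation}
On $[0,\infty)$, the function $\rho_{\gamma_\pm}$ is bounded away from zero outside any neighborhood of $x_0$.

Let $R^2=2\xi/b$ and $\zeta_0(y)=\frac{\pi b}3(R^2-y^2)_+^{3/2}$. The harmonic extension of $\zeta_0$ to the upper half plane is the real part of $\frac{i\pi b}3\big((z^2-R^2)^{3/2}-z^3+\frac32R^2z\big)$. Its normal derivative gives
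\begin{equation}
\label{bump}
A_0\zeta_0(y)=\xi-by^2+b|y|\sqrt{(y^2-R^2)_+},\qquad\frac12\int_\bbR\zeta_0A_0\zeta_0=\frac{\pi^2\xi^3}{6b}.
\end{equation}
Also $\int\zeta_0=O(\xi^2)$, and $A_0\zeta_0=O(\xi^2)$ outside any fixed neighborhood of $0$.

At the lower endpoint set $\zeta=\zeta_0$ and $D=\pi^2\xi^3/(12b)$. At the upper endpoint set $\zeta(x)=\zeta_0(x-x_0)+\zeta_0(x+x_0)$ and $D=\pi^2\xi^3/(6b)$. In both cases $D=c_\pm|\gamma-\gamma_\pm|^3$. The symbols of $A$ and $A_0^2A^{-1}$ differ from that of $A_0$ by integrable functions, so
\[
Q(\zeta)=2D+O(\xi^4),\qquad\|A_0\zeta\|^2=2D+O(\xi^4).
\]
For any admissible $\rho$, the positivity of $\rho$ and $\zeta$, together with (\ref{taylor}) and (\ref{bump}), gives
\[
\tfrac12\|\rho-\rho_\gamma\|^2\geq\int\zeta\,\dd(\rho-\rho_\gamma)-\tfrac12Q(\zeta)\geq-\int_0^\infty\zeta\rho_\gamma-\tfrac12Q(\zeta)=D+o(\xi^3).
\]

For the opposite bound, fix $\eta\in(0,1)$ and construct $\zeta$ with $(1+\eta)\xi$ and $(1-\eta)b$ in place of $\xi$ and $b$. Let
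\[
\rho=\rho_{\gamma'}+A_0\zeta,\qquad\gamma'=\gamma-\int_0^\infty wA_0\zeta=\gamma+O(\xi^2).
\]
Then $\int w\rho=\gamma$. In a fixed small neighborhood of $x_0$, (\ref{taylor}) and (\ref{bump}) give $\rho\geq\eta\xi-O(\xi^2)$. Outside it, $\rho\geq c_\eta-O(\xi)$. Thus $\rho$ is admissible for small $\xi$, and
\[
\tfrac12\|\rho-\rho_\gamma\|^2=\frac{(1+\eta)^3}{1-\eta}D+o(\xi^3).
\]
Letting $\eta\to0$ and using (\ref{pythagoras}) proves (ii).

(iii) This follows from Theorem \ref{thmtails}, whose proof below does not use Theorem \ref{thmcond}. Given $a_j\to\infty$, choose the ideal start with $s_j$ and $N_j/s_j$ so large that $G_j\geq1$ and $N_j\geq2a_jG_j$, and that the two limits already proved are attained within $1$ at $\gamma=a_j$ and $\gamma=e^{-2a_j}$. Then $I(a_j)\sim I(e^{-2a_j})\sim a_j^3/6$.
\end{proof}

\remark The optimal density determines other transport quantities of an atypical sample. For example, $w-w^2=\frac13w+\frac16w''$ gives $\int_0^\infty(w-w^2)Aw=2/945$. For $\gamma\in[\gamma_-,\gamma_+]$, the conditioned Fano factor $\sum T_k(1-T_k)/g$ therefore converges to $(\gamma+20)/(63\gamma)$. At $\gamma=1$ this is the usual value $1/3$.

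\subsection{The far tails at arbitrary length}
\label{sectails}

We now take the ideal start and assume the hypotheses of Theorem \ref{thmtails}. Put $n=aG$, which need not be an integer. Then $a=\beta nt$, and the exponent to be obtained is
\[
\Theta=\frac\beta6G^2a^3=\frac{na^2}{6t}=\frac\beta6n^2a .
\]
The drift in (\ref{sde}) can be written as
\begin{equation}
\label{split}
v+\sum_\alpha m_\alpha\big(\coth(\alpha\cdot x)-1\big)\alpha,\qquad\text{where}\quad0\leq u(\coth u-1)\leq e^{-u}\quad(u>0).
\end{equation}
On the scale $a$, the particles will behave like Brownian motions with velocities $v_k$. We need one half of this statement in the presence of an additional force.

\begin{lma}
\label{lmaspeed}
Let $0\leq\kappa\leq2\beta n$, and add the constant drift $(\kappa-v_k)_+$ to the $k$-th equation in (\ref{sde}). Put $\tilde v_k=\max(v_k,\kappa)$. For fixed $\delta\in(0,1/2)$, with probability tending to one,
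\begin{equation}
\label{speed}
x_k(r)\geq(1-\delta)\tilde v_kr-2\delta a\qquad\text{for all }k>\delta n,\ r\in[\delta t,t].
\end{equation}
\end{lma}

\begin{proof}
In this proof constants may depend on $\delta$. Let $z_k=((1-\delta)\tilde v_kr-x_k)_+$, $p=4/\delta$ and $\Phi=\sum_kz_k^p$. In It\^o's formula for $\Phi$, the terms of (\ref{split}) with $\alpha=2e_k$ or $\alpha=e_j+e_k$ are nonpositive. The term with $\alpha=e_j-e_k$ is
\[
\tfrac\beta2p\big(\coth(x_j-x_k)-1\big)\big(z_k^{p-1}-z_j^{p-1}\big).
\]
If it is positive, then $0<z_k-z_j\leq x_j-x_k-(1-\delta)(\tilde v_j-\tilde v_k)r$. By (\ref{split}) it is then at most $Cz_k^{p-2}e^{-(\tilde v_j-\tilde v_k)r/2}$. The sum over $j>k$ is at most $Cz_k^{p-2}q$, where $q=1+\kappa+1/r$.

Since $z_k\leq\tilde v_kr$ and $p\delta=4$, the drift of $r^2\Phi$ is at most
\[
r^2\sum_kz_k^{p-2}\big(Cq-2\tilde v_kz_k\big).
\]
A summand can be positive only if $z_k\leq Cq/\tilde v_k$. Using $\tilde v_k\geq(1+\kappa)/2$ and $z_k\leq\tilde v_kr$, this implies $z_k\leq C+C/z_k$. As also $\tilde v_k\geq k$, we get $z_k\leq C\min(1,q/k)$. Hence the drift is at most $Cr^2q^2\leq Ca^2$ for $r\leq t$.

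It follows that $r^2\Phi+Ca^2(t-r)$ is a nonnegative supermartingale on $[0,t]$. The probability that at some $r\in[\delta t,t]$ at least $\delta n$ of the $z_k$ exceed $\delta a$ is therefore at most
\[
\frac{Ca^2t}{t^2na^p}=C\beta a^{1-p}\to0 .
\]
Otherwise, for each such $r$ and each $k>\delta n$, there is $j\in(k-\delta n,k]$ with $z_j\leq\delta a$. Now $x_k\geq x_j$ and $\tilde v_j\geq\tilde v_k-\beta\delta n$ give (\ref{speed}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmtails}]
\emph{Upper bound for $\bbP(g\geq n)$.} Let $\mathcal S$ be the set of configurations that satisfy (\ref{speed}) with $\kappa=0$ and $r=t$. The Euclidean distance from $x(t)$ to $\mathcal S$ is $1$-Lipschitz and vanishes with probability tending to one. By Lemma \ref{lmacomp}(b), its mean is $O(\sqrt t)$.

If $g\geq n$ and $a$ is large, there is $k\geq(1-\delta)n$ with $x_k\leq\delta ka/n$. Indeed, otherwise
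\[
g\leq(1-\delta)n+4\sum_{k\geq1}e^{-2\delta ka/n}\leq(1-\delta)n+\frac{2n}{\delta a}<n .
\]
For such a configuration and large $n$, the squared distance to $\mathcal S$ is at least
\[
\sum_{\delta n<j\leq k}\Big((1-\delta)v_jt-2\delta a-\frac{\delta ka}n\Big)_+^2\geq(1-C\delta)\frac{na^2}3 .
\]
Lemma \ref{lmacomp}(b), followed by $\delta\to0$, gives $\log\bbP(g\geq n)\leq-(1-o(1))\Theta$.

\emph{Lower bound for $\bbP(g\geq n)$.} Let $y$ be the solution with $\lceil(1+\delta)n\rceil\leq N$ channels and $y(0)=0$. Since $w(u)\geq1-u^2$, Lemma \ref{lmacomp}(a) shows that $|y(t)|^2\leq\delta n$ implies $g\geq n$. By scaling the density, $\bbP(\chi^2_\nu\leq2\nu u)\geq\frac12u^{\nu/2}$ for $u\leq1$. Here $\nu$ is of order $n^2$ and $u$ is of order $\delta/a$, so
\[
\bbP_0(|y|^2\leq\delta n)\geq e^{-O(n^2\log a)}=e^{-o(\Theta)}.
\]
In Lemma \ref{lmadensity} we have $L\geq0$, $\frac12|v|^2t\sim(1+\delta)^3\Theta$ and $n^2t=o(\Theta)$. Letting $\delta\to0$ gives the lower bound.

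\emph{Upper bound for $\bbP(g\leq e^{-2a}G)$.} Let $y$ have $\lfloor n\rfloor$ channels and start from $0$. By (\ref{split}) and $\alpha\cdot v\geq0$, the drift of $|y-vr|^2$ is at most $Cn^2$. By Lemma \ref{lmacomp}(a), the $1$-Lipschitz functional
\[
\Phi=\Big(\sum_{k\leq n}(x_k(t)-v_kt)_+^2\Big)^{1/2}
\]
therefore has mean $O(n\sqrt t)=o(a\sqrt n)$. Since $w(a)\geq e^{-2a}$, the event $g\leq e^{-2a}G$ allows at most $G=o(n)$ particles in $[0,a]$. On this event,
\[
\Phi^2\geq\sum_{G<k\leq n}(a-v_kt)_+^2\sim\frac{na^2}3 .
\]
Lemma \ref{lmacomp}(b) gives the upper bound.

\emph{Lower bound for $\bbP(g\leq e^{-2a}G)$.} Fix $\eta\in(0,1)$, and put $\delta=\eta/8$, $\kappa=(1+\eta)\beta n$ and $\kappa'=(1-\delta)\kappa$. Let $\tilde\bbP$ be the law on $[0,t]$ with the additional drift of Lemma \ref{lmaspeed}. Its entropy relative to $\bbP$ is
\[
\mathcal H=\frac t2\sum_k(\kappa-v_k)_+^2\sim(1+\eta)^3\Theta .
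\]
The additional drift only lowers the drift of $F_1$, so the proof of (\ref{meanF}) gives $\tilde\E F_2(\delta t)\leq\tilde\E F_1(\delta t)\leq C_\delta G$.

For $k\leq\delta n$ we have $\kappa-v_k\geq\kappa'$. Under $\tilde\bbP$, the drift of $F_2$ is therefore at most
\[
-2\kappa'F_2+2\kappa'\sum_{k>\delta n}e^{-2x_k}.
\]
As long as (\ref{speed}) holds, the last sum is at most $C_\delta ne^{4\delta a-2\kappa'r}$. Consider $e^{2\kappa'r}F_2$ on $[\delta t,t]$, stopped at the first violation of (\ref{speed}). Taking expectations gives
\[
\tilde\E\big[F_2(t);\ \text{(\ref{speed}) holds}\big]\leq C_\delta Ga^2e^{4\delta a-2\kappa't}\leq C_\delta Ga^2e^{-(2+\eta)a}.
\]
Since $g\leq4F_2$, the event $\mathcal B=\{g\leq e^{-2a}G\}$ satisfies $\tilde\bbP(\mathcal B)\to1$. The entropy inequality $\log\bbP(\mathcal B)\geq-(\mathcal H+\log2)/\tilde\bbP(\mathcal B)$, followed by $\eta\to0$, completes the proof.
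\end{proof}

\subsection{Other models of disordered wires}

All results above concern the DMPK equation. By Theorem \ref{thmldp}, the rate function does not depend on the initial scatterer, as long as its resistance is negligible compared with that of the wire. We expect the same rate function for microscopic quasi-one-dimensional models, such as those related to (\ref{dmpk}) in \cite{bbd}, when the wire is much longer than the scale on which the channels mix. We have not proved this. It would require a version of Theorem \ref{thmremove} in which one of the two processes solves (\ref{sde}) only approximately.

\end{document}
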